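# LOWER BOUNDS FOR THE EXPLICIT INTEGRATION OF CONTINUOUS LINEARIZATION METHODS OF HIGHER ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract:** The continuous linearization method of order $r\ge2$, with constant coefficients and gradient step $\alpha$, is integrated with a constant step $h$ by an explicit $s$-stage Runge–Kutta formula whose stability polynomial has degree $s$. Apart from finitely many values of $h$, convergence on all convex programs whose smoothness constant (weighted by the Lagrange multipliers) is at most $\bar L$ requires $h\le 2s/r$ and $\alpha h\bar L<\pi^2s/(2r)$. The first bound is sharp, and the second is sharp up to the factor $\pi^2/4$. Both hold, with $s=1$, for explicit linear multistep formulas. If the coefficients satisfy a natural stability condition and some Runge–Kutta weight is zero or negative, then on one fixed smooth program the scheme has an attracting infeasible cycle for every small $h$.

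**Keywords:** Linearization method, convex programming, Runge–Kutta formula, lower bound.

## 1. INTRODUCTION

We deal with the problem

$$J(u)\to\inf,\qquad u\in U=\{u\in U_0:\ g_i(u)\le0,\ i=1,\dots,m\},\tag{1}$$

under the assumptions of Nedić, Jaćimović and Antipin [11]. The set $U_0\subseteq\mathbf E^n$ is closed and convex, the functions $J,g_i$ are convex with $L$-Lipschitz gradients on $\mathbf E^n$, the solution set $U_*$ is nonempty, and the Slater condition holds. For a Lagrange multiplier $\lambda^*$ put $L_0=L(1+2\sum_i\lambda_i^*)$. Let $\mathcal P(\bar L)$ be the class of these problems, with arbitrary $n$ and $m\ge0$, for which $L_0\le\bar L$.

Put

$$U(u)=\{z\in U_0:\ g_i(u)+\langle g_i'(u),z-u\rangle\le0,\ i=1,\dots,m\},\qquad T(u)=P_{U(u)}[u-\alpha J'(u)].$$

The classical linearization method [12], with a constant step, is the iteration $u_{k+1}=T(u_k)$. The continuous method of order $r$ is

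$$\beta_ru^{(r)}+\dots+\beta_2u''+u'+u=T(u).\tag{2}$$

The second order method was studied in [2], and a first order flow of this kind is now known as the safe gradient flow [1]. For $r=4$, convergence is proved in [11], following the treatment of exact projections in [10]. Those papers recommend higher order equations on two grounds: speed, and freedom in choosing the integration formula. Speed also motivates recent third order systems [5].

We determine how far the theorem of [11] survives explicit integration with constant parameters. For Runge–Kutta formulas satisfying condition (5) below, and apart from finitely many steps $h$, the results are as follows.

- A scheme that converges on $\mathcal P(\bar L)$ computes at least $r/2$ projections per unit of time, and this constant is exact.
- However $\alpha$ and $\beta_l$ are tuned, its gradient step per projection, $\alpha h/s$, is less than $\pi^2/(2r\bar L)$. The classical iteration allows any step below $2/\bar L$, which is larger for every $r\ge3$.
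- Under the stability condition (3), formulas with positive weights converge for small $\alpha$ and $h$. Each of the others, including the midpoint and Dormand–Prince formulas, fails for all small $h$ on a single problem: minimizing a linear function on a ball described by suitable smooth constraints.

The closest earlier results concern first order equations. Dahlquist and Jeltsch [3] showed that their contractivity condition forces an irreducible formula to have positive weights, and an explicit one to have $h\le2s$ in our normalization; see also [6]. Sanz-Serna and Zygalakis [13] constructed, for each small $h$, a convex gradient system on which one midpoint step is not contractive. Loss of contractivity does not imply loss of convergence, which is the subject here. Humphries [7] proved that spurious fixed points and 2-cycles disappear for small $h$ when the vector field is globally Lipschitz, and can persist otherwise.

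Several tools are borrowed: the matrix symbol of a Runge–Kutta formula [9], frequency conditions for convergence [8], counterexamples obtained from cycles [4], and smoothed piecewise affine interpolation [13]. Function theory is used in [14] to bound the performance of gradient methods.

## 2. THE METHOD

Throughout, $r\ge2$, the parameters $\alpha,\beta_2,\dots,\beta_r$ are positive constants, and $\beta_1=1$. Put

$$p(z)=\sum_{l=1}^r\beta_lz^l=zp_0(z),\qquad q(z)=1+p(z),\qquad \Phi(z)=\frac1{p(z)}-\frac1z,\qquad F(u)=u-T(u).$$

Some statements use the condition

$$\text{all roots of }p_0\text{ lie in }\operatorname{Re}z<0,\qquad \theta_0:=1+\inf_{\omega\ne0}\operatorname{Re}\frac1{p(i\omega)}>0.\tag{3}$$

Under (3), the minimum principle applied to $\operatorname{Re}\Phi$ gives $\operatorname{Re}(q/p)\ge\theta_0$ for $\operatorname{Re}z\ge0$, $z\ne0$. Hence the roots of $q$ also lie in $\operatorname{Re}z<0$.

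For $r=4$ and $a=\alpha L_0$, the estimate $|p(i\omega)|^2\le4\sum\beta_l^2\omega^{2l}$ shows that $(1-a/4)|p(i\omega)|^2+\operatorname{Re}p(i\omega)$ is at least

$$(1-a-\beta_2)\omega^2+[(1-a)\beta_2^2+\beta_4-2\beta_3]\omega^4+[(1-a)\beta_3^2-2\beta_2\beta_4]\omega^6+(1-a)\beta_4^2\omega^8.$$

The hypotheses of [11] make these coefficients positive, if the term printed there as $+2\beta_2\beta_4$ is read with a minus sign. They also give $\beta_2\beta_3>\beta_4$. So they imply (3) and $\alpha L_0<4\theta_0$.

The inequality in the next lemma is the one preceding (23) in [11].

**Lemma 1.** For all $u\in\mathbf E^n$ and $u_*\in U_*$,

$$\langle F(u),u-u_*\rangle\ge(1-\alpha L_0/4)\|F(u)\|^2.\tag{4}$$

If $u_j\to u$ and $F(u_j)\to0$, then $u\in U_*$.

**Proof.** Let $y=T(u)$. Since $U\subseteq U(u)$, we have $\langle F(u)-\alpha J'(u),y-v\rangle\ge0$ for $v\in U$. Take $v=u_*$. Cocoercivity of $J'$ gives $\langle J'(u)-J'(u_*),y-u_*\rangle\ge-\frac L4\|F(u)\|^2$. The optimality conditions and the inclusion $y\in U(u)$ give

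$$\langle J'(u_*),y-u_*\rangle\ge-\sum_i\lambda_i^*g_i(y)\ge-\frac L2\sum_i\lambda_i^*\|F(u)\|^2.$$

This proves (4). For the second statement, $T(u_j)\in U_0$ and $g_i(u_j)\le\langle g_i'(u_j),F(u_j)\rangle$, so $u\in U$. In the limit, the first inequality of the proof becomes $\langle J'(u),v-u\rangle\ge0$ for all $v\in U$. ∎

Take an explicit Runge–Kutta formula with matrix $A=(a_{ij})$, weights $b=(b_1,\dots,b_s)^T$, $\sum b_j=1$, and stability polynomial $R(z)=1+zb^T(I-zA)^{-1}\mathbf 1$. Write $a_{s+1,j}=b_j$ and $B=\operatorname{diag}(b)$. We always assume that $\deg R=s$, that is,

$$a_{j+1,j}\ne0,\qquad j=1,\dots,s.\tag{5}$$

This holds for the Euler, midpoint, Heun and classical fourth order formulas, and for the six-stage fifth order formula of Dormand and Prince.

Apply the formula with step $h$ to the first order system for $(u,u',\dots,u^{(r-1)})$. We call the result *the scheme*. Its state is $(u_k,v_k)$, where $v_k$ collects the approximate derivatives. The scheme *converges* if, for all initial data, $u_k$ tends to a point of $U_*$ and $v_k\to0$.

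Give stage $j$ of step $k\ge0$ the number $\nu=ks+j$, and put $b_\nu=b_j$. By (5), for every sequence $x=(x_\nu)$ there is a unique sequence $\Delta x$ such that

$$x_{ks+i}-x_{ks+1}=\sum_{j<i}a_{ij}(\Delta x)_{ks+j},\qquad i=2,\dots,s+1,\quad k\ge0.$$

Let $X_\nu$ be the stage values of $u$. The stage values of $u^{(l)}$ are then $(\Delta/h)^lX$. So the scheme is equivalent to

$$F(X_\nu)=(WX)_\nu,\qquad W=-p(\Delta/h).\tag{6}$$

The following properties come directly from the definition.

a) $\Delta$ commutes with the shift by $s$. Its row $\nu=ks+j$ is supported in $[ks+1,\nu+1]$, and $\Delta_{\nu,\nu+1}=1/a_{j+1,j}$. Hence this row of $W$ is supported in $[ks+1,\nu+r]$.

b) The kernel of $\Delta$ consists of the constants, and $\sum_jb_j(\Delta x)_{ks+j}=x_{(k+1)s+1}-x_{ks+1}$. For $\tau_{ks+i}=k+\sum_ja_{ij}$ we have $\Delta\tau=1$. Thus $W1=0$ and $W\tau=-1/h$.

c) If $\Delta x=zx$ and $x\ne0$, then $x_1\ne0$ and $x_{ks+1}=R(z)^kx_1$.

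We call $h$ *stable* if $|R(h\lambda)|<1$ for all roots $\lambda$ of $p_0$ and of $q$. We call $h$ *regular* if $W_{\nu,\nu+1}W_{\nu,\nu+2}\ne0$ for all $\nu$.

These two entries are polynomials in $1/h$. Their lowest terms, $-\Delta_{\nu,\nu+1}/h$ and $-\beta_2\Delta_{\nu,\nu+1}\Delta_{\nu+1,\nu+2}/h^2$, are nonzero. Therefore **all but finitely many steps are regular**. Under (3), all sufficiently small steps are both stable and regular.

On sequences with $x_{\nu+s}=\zeta x_\nu$, the operator $\Delta$ acts as an $s\times s$ matrix $\Delta(\zeta)$, and

$$\Delta(\zeta)^{-1}=A+\frac{\mathbf 1b^T}{\zeta-1},\qquad\zeta\ne1.\tag{7}$$

For stable $h$, property c) shows that $G(\zeta)=p(\Delta(\zeta)/h)^{-1}$ exists when $|\zeta|=1$, $\zeta\ne1$. If the weights are positive, put

$$\theta(h)=1+\inf\{\operatorname{Re}f^*BG(\zeta)f:\ f\in\mathbb C^s,\ f^*Bf=1,\ |\zeta|=1,\ \zeta\ne1\}.$$

## 3. THE CONDITIONS FOR CONVERGENCE

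**Theorem 1.** Suppose that

1) all weights $b_j$ are positive;

2) the step $h$ is stable and $\alpha\bar L<4\theta(h)$.

Then the scheme converges on every problem of $\mathcal P(\bar L)$. If 1) and (3) hold and $\alpha\bar L<4\theta_0$, then 2) holds for all sufficiently small $h$.

**Proof.** Put $F_\nu=F(X_\nu)$, $V=p_0(\Delta/h)X$, $w_k=V_{ks+1}$ and $\Sigma=BA+A^TB-bb^T$. Since $\Delta V=-hF$, expanding the square gives, for $u_*\in U_*$,

$$\|w_{k+1}-u_*\|^2-\|w_k-u_*\|^2=-2h\sum_jb_j\langle F_{ks+j},V_{ks+j}-u_*\rangle-h^2\sum_{i,j}\Sigma_{ij}\langle F_{ks+i},F_{ks+j}\rangle.\tag{8}$$

The vectors $v_k$ obey a linear recursion with input $F$. Its eigenvalues are $R(h\lambda)$ with $p_0(\lambda)=0$, so it is exponentially stable. The sequence $V-X$ is a causal output of this recursion, with transfer matrix

$$\Phi(\Delta(\zeta)/h)=G(\zeta)-h\Delta(\zeta)^{-1}.$$

On the unit circle $\operatorname{Re}(\zeta-1)^{-1}=-1/2$. By (7), the Hermitian part of $B\Delta(\zeta)^{-1}$ is therefore $\Sigma/2$.

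Let $S_N=\sum_{\nu\le Ns}b_\nu\|F_\nu\|^2$. Parseval's identity, applied to the input cut off after $N$ steps, yields

$$\sum_{\nu\le Ns}b_\nu\langle F_\nu,V_\nu-X_\nu\rangle+\frac h2\sum_{k<N}\sum_{i,j}\Sigma_{ij}\langle F_{ks+i},F_{ks+j}\rangle\ge(\theta(h)-1)S_N-C\|v_0\|\sqrt{S_N}.$$

The last term accounts for the initial state, and $C$ does not depend on $N$. Sum (8) and use (4). With $\epsilon=\theta(h)-\alpha\bar L/4>0$ we obtain

$$\|w_N-u_*\|^2+h\epsilon S_N\le\|w_0-u_*\|^2+C_1\|v_0\|^2.\tag{9}$$

Hence $w_k$ is bounded, $F_\nu\to0$, $v_k\to0$ and $u_k-w_k\to0$. By Lemma 1, a limit point $u_\infty$ of $u_k$ belongs to $U_*$. Apply (9) with $u_*=u_\infty$, starting from steps along which $u_k\to u_\infty$. It follows that the whole sequence converges.

For the last statement, let $\Gamma$ be a circle in $\operatorname{Re}\lambda<0$ surrounding the roots of $p_0$. For small $h$, the spectrum of $\Delta(\zeta)/h$ lies outside $\Gamma$ by c). Therefore

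$$\Phi(\Delta(\zeta)/h)=\frac1{2\pi i}\oint_\Gamma\Phi(\lambda)(\Delta(\zeta)/h-\lambda)^{-1}d\lambda.$$

With $E=(I-h\lambda A)^{-1}$, the resolvent equals

$$hEA+\frac h{\zeta-R(h\lambda)}E\mathbf 1b^TE.$$

Write $\zeta=e^{i\omega h}$, $|\omega h|\le\pi$. Uniformly in $\omega$ and $\lambda\in\Gamma$,

$$|\zeta-R(h\lambda)|\ge c_0h(1+|\omega|),\qquad \zeta-R(h\lambda)=h(i\omega-\lambda)+O(h^2(1+\omega^2)),$$

with $c_0>0$. So the resolvent is $(i\omega-\lambda)^{-1}\mathbf 1b^T+O(h)$. For $f^*Bf=1$ this gives

$$\operatorname{Re}f^*BG(\zeta)f=|b^Tf|^2\operatorname{Re}\frac1{p(i\omega)}+O(h).$$

Since $|b^Tf|\le1$ and $\theta_0\le1$, we get $\theta(h)\ge\theta_0-O(h)$. ∎

For real sequences of period $M=Ns$, put $(x,y)=\frac1N\sum_{\nu=1}^Mb_\nu x_\nu y_\nu$. Passing to a multiple of the period, we always take $N\ge r+2$. By a), distinct nonzero entries of a row of $W$ then have distinct indices modulo $M$.

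**Theorem 2.** Suppose that $h$ is regular and the scheme converges on every problem of $\mathcal P(\bar L)$. Then

1) $h$ is stable;

2) all weights $b_j$ are positive;

3) for every real periodic sequence $x$ and $y=q(\Delta/h)x$,

$$(1-c)(x,y)\le(y,y),\qquad c\in\{0,\alpha\bar L\}.\tag{10}$$

In particular, $\theta(h)\ge0$.

Thus, for a regular step, Theorems 1 and 2 decide whether some $\alpha>0$ gives convergence on $\mathcal P(\bar L)$, except when $\theta(h)=0$.

The proof uses three lemmas. The first prescribes the values of $T$ at finitely many points.

**Lemma 2.** Let $X_\nu,Y_\nu\in\mathbf E^n$ and $d_\nu=X_\nu-\alpha J'(X_\nu)-Y_\nu$, $\nu=1,\dots,M$. Suppose that affine functions $\varphi_{\mu\nu}$ satisfy

$$\begin{gathered}\varphi_{\mu\mu}(u)=\langle d_\mu,u-Y_\mu\rangle,\qquad\varphi_{\mu\nu}(0)<0,\\ \varphi_{\mu\nu}(Y_\nu)<0\quad(\nu\ne\mu),\qquad\varphi_{\mu\nu}(X_\kappa)<\varphi_{\mu\kappa}(X_\kappa)\quad(\kappa\ne\nu).\end{gathered}\tag{11}$$

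Then there are convex $C^\infty$ functions $g_1,\dots,g_M$, with $\bar L$-Lipschitz gradients and $g_\mu(0)<0$, such that $T(X_\nu)=Y_\nu$ for all $\nu$ when $U_0=\mathbf E^n$.

**Proof.** Let $g_\mu$ be the convolution of $\max_\nu\varphi_{\mu\nu}$ with an even mollifier of small support. It is convex, has a bounded Hessian, is negative at $0$, and equals $\varphi_{\mu\nu}$ near $X_\nu$.

So $U(X_\nu)$ contains $Y_\nu$ and lies in the half-space $\langle d_\nu,z-Y_\nu\rangle\le0$. The projection of $Y_\nu+d_\nu$ on $U(X_\nu)$ is therefore $Y_\nu$. Multiplying $g_\mu$ by a small positive number gives the Lipschitz bound and leaves $T$ unchanged. ∎

For stable $h$, property c) shows that $p_0(\Delta/h)$ is invertible on $M$-periodic sequences. By b) and a dimension count, on this space

$$\ker W=\{\text{constants}\},\qquad\operatorname{range}W=\{\eta:(\eta,1)=0\}.\tag{12}$$

**Lemma 3.** Let $h$ be stable and regular, and let $c\ge0$. Suppose that real $M$-periodic sequences $x$, $y=x-Wx$ and $\eta$ satisfy

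$$(\eta,1)=0,\qquad((1-c)x_\nu-y_\nu)y_\nu+\eta_\nu>0\quad\text{for all }\nu.\tag{13}$$

Let $J(u)=\frac c{2\alpha}\langle e,u\rangle^2$, where $e$ is the first coordinate vector of $\mathbf E^{M+2}$. Then there are an $M$-periodic sequence $X$ in $\mathbf E^{M+2}$ and affine functions satisfying (11) with $Y=X-WX$. Moreover, $\varphi_{\mu\nu}(X_\nu)\ge\varphi_{\mu\mu}(X_\mu)$.

**Proof.** By (12), $W\xi=\eta$ for some periodic $\xi$. Let $e_1,\dots,e_M$ be the standard basis of $\mathbf E^M$, and put

$$X_\nu=(x_\nu,\ t+\xi_\nu/t,\ e_\nu/t).$$

Then

$$\langle d_\nu,Y_\nu\rangle=((1-c)x_\nu-y_\nu)y_\nu+\eta_\nu+O(t^{-2}).$$

Fix $t$ so large that these numbers are positive. This gives $\varphi_{\mu\mu}(0)<0$.

The vectors $X_1,\dots,X_M$ are linearly independent. So an affine function $\varphi$ can take arbitrary values at $0,X_1,\dots,X_M$. Since $W1=0$,

$$\varphi(Y_\nu)=\varphi(X_\nu)-\sum_\kappa W_{\nu\kappa}\varphi(X_\kappa).\tag{14}$$

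Some row of $W$ has a negative off-diagonal entry. Indeed, let $\nu$ minimize $\tau_\nu$ over all $\nu\ge1$. By b), $\sum_\kappa W_{\nu\kappa}(\tau_\kappa-\tau_\nu)=-1/h$, so row $\nu$ has such an entry. The same holds for row $\nu+s$.

From now on indices are taken modulo $M$. Fix $\mu$, and choose a row $\nu_0\ne\mu$ with a negative entry in a column $\nu_0'\ne\nu_0$. List the indices other than $\mu$ in cyclic order, ending with $\nu_0$. For a listed $\nu\ne\nu_0$, let $\nu'$ be the next index in the list. Then $\nu'\in\{\nu+1,\nu+2\}$, so $W_{\nu\nu'}\ne0$ by regularity.

Put $\gamma_\mu=\varphi_{\mu\mu}(X_\mu)$. For $\nu\ne\mu$, prescribe

$$\varphi_{\mu\nu}(0)=-1,\qquad\varphi_{\mu\nu}(X_\nu)=\gamma_\nu,\qquad\varphi_{\mu\nu}(X_{\nu'})=t_\nu,$$

and the value $\gamma_\mu-1$ at all other $X_\kappa$.

The numbers are chosen along the list. First take $\gamma_\nu$ larger than $\gamma_\mu$, than $\varphi_{\mu\mu}(X_\nu)$, and than all previously chosen $t_\kappa$. Then use (14) to choose $t_\nu$ with $\varphi_{\mu\nu}(Y_\nu)<0$. At the last index $W_{\nu_0\nu_0'}<0$, so we may also require $t_{\nu_0}<\gamma_\mu$. Thus $t_\nu<\gamma_{\nu'}$ in all cases, and (11) holds. ∎

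**Lemma 4.** If $h$ is stable and regular and some $b_j\le0$, then (13) has a solution with $c=0$ and $N=r+2$.

**Proof.** If some weight is negative, take $x=0$ and a positive sequence $\eta$ with $(\eta,1)=0$.

Now let all weights be nonnegative. Let $\mathcal Z$ be the space of $M$-periodic sequences supported on the indices of zero weight. There is an index $\nu$ with $b_\nu>0=b_{\nu+1}$. Since $W_{\nu,\nu+1}\ne0$, we have $W\mathcal Z\not\subseteq\mathcal Z$.

By (12), the preimage $W^{-1}\mathcal Z$ has the same dimension as $\mathcal Z+\mathbb R1$. These two spaces are different. So there is a sequence $\xi$ with $W\xi\in\mathcal Z$ that is not constant on the indices of positive weight.

Put $f=\xi-(\xi,1)$. Then $(f,1)=0$ and $(f,\xi)>0$. Choose $\xi'$ with $W\xi'=f$, and let $x=\xi'+t\xi$. For large $t$,

$$(x-y,y)=(f,\xi'-f)+t(f,\xi)>0.$$

Now $\eta_\nu=(x-y,y)-(x_\nu-y_\nu)y_\nu$ satisfies (13). ∎

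**Proof of Theorem 2.** Take $J=0$, $m=0$, and either $U_0=\mathbf E^1$ or $U_0=\{0\}$. Then $F(u)=0$ or $F(u)=u$, respectively. Convergence on these two linear problems gives 1).

Next we show that (13) has no solution for $c\in\{0,\alpha\bar L\}$. Otherwise Lemmas 3 and 2 give a problem on which (6) has the periodic solution $X$. The origin is a Slater point and an unconstrained minimizer of $J$. So $\lambda^*=0$, and the problem belongs to $\mathcal P(\bar L)$. Convergence and periodicity would give $X_1\in U_*$. Then $J'(X_1)=0$, $Y_1=X_1$ and $d_1=0$, contrary to $\varphi_{11}(0)<0$.

Lemma 4 now gives 2). If (10) failed, then

$$\eta_\nu=((1-c)x-y,y)-((1-c)x_\nu-y_\nu)y_\nu$$

would solve (13). This gives 3).

Finally, let $\zeta\ne1$ be a root of unity and $f\in\mathbb C^s$. Apply (10) with $c=0$ to the real and imaginary parts of $x_{ks+j}=-\zeta^k(G(\zeta)f)_j$, and add. The result is $\operatorname{Re}f^*B(I+G(\zeta))f\ge0$. By continuity, $\theta(h)\ge0$. ∎

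**Remark 1.** If all $b_j$ and all $a_{j+1,j}$ are positive, regularity can be omitted from Theorem 2, and hence from Theorem 3 below. Indeed, $W_{\nu,\nu+r}<0$ for every $h$. In Lemma 3 one can then take $\nu'=\nu+r$ and $t_\nu<\gamma_\mu$ throughout, and Lemma 4 is not needed. This covers the Euler, Heun and classical fourth order formulas.

## 4. THE LOWER BOUND

**Theorem 3.** Suppose that $h$ is regular and the scheme converges on every problem of $\mathcal P(\bar L)$. Then

$$\frac hs\le\frac2r,\qquad\frac{\alpha h}s<\frac{\pi^2}{2r\bar L}.\tag{15}$$

Conversely, for all $r\ge2$ and $s\ge1$ there are schemes convergent on $\mathcal P(\bar L)$ with $h/s$ arbitrarily close to $2/r$. There are also such schemes with $\alpha h/s$ arbitrarily close to $2/(r\bar L)$.

**Proof.** On sequences $x_\nu=z^\nu f_\nu$ with $s$-periodic $f$, the operator $\Delta$ acts on $f$ by the $s\times s$ matrix $D(z)$, where

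$$(D(z)f)_\nu=\sum_\kappa\Delta_{\nu\kappa}z^{\kappa-\nu}f_\kappa.$$

Consider the real rational function

$$H(z)=b^Tq(D(z)/h)^{-1}\mathbf 1.$$

By stability and c), it has no poles in $1\le|z|<\infty$. Put $K=\alpha\bar L$. We claim that

$$\begin{gathered}H(z)=O(z^{-r})\quad(z\to\infty),\qquad H(1)=1,\qquad H'(1)=-s/h,\\ \operatorname{Re}H(z)\le1,\qquad(1-K)\operatorname{Re}H(z)\le1\qquad(|z|\ge1).\end{gathered}\tag{16}$$

By a), $D(z)/z$ tends at infinity to a cyclic shift with nonzero weights, which is invertible. This gives the first relation.

By b), $D(1)\mathbf 1=0$ and $b^TD(1)=0$. Hence $H(1)=1$, and only the linear term of $q$ contributes to the derivative:

$$H'(1)=-b^TD'(1)\mathbf 1/h.$$

The vector $D'(1)\mathbf 1$ is obtained by applying $\Delta$ to the sequence $x_\nu=\nu$. So b) gives $b^TD'(1)\mathbf 1=s$.

For a root of unity $z$, let $y_\nu=z^\nu$ and $x_\nu=z^\nu(q(D(z)/h)^{-1}\mathbf 1)_\nu$. Applying (10) to the real and imaginary parts and adding, we get $(1-c)\operatorname{Re}H(z)\le1$ for $c=0,K$. Continuity and the maximum principle complete the proof of (16).

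Suppose that $\chi$ is analytic near $H(\{|z|\ge1\}\cup\{\infty\})$, has modulus at most $1$ on this set, is real on the real axis, and satisfies $\chi(0)=0$, $\chi(1)=1$. The Schwarz lemma gives

$$|\chi(H(1/w))|\le|w|^r,\qquad|w|\le1.$$

Comparing derivatives as $w\uparrow1$, we find

$$\chi'(1)\,s/h\ge r.\tag{17}$$

The choice $\chi(v)=v/(2-v)$ has $\chi'(1)=2$ and proves the first bound in (15). It also proves the second when $K\le1$.

For $K>1$, put

$$\delta=\frac{\pi(K-1)}{2K},\qquad\chi(v)=\frac{\sin\delta v}{\sin\delta(2-v)}.$$

In the strip $-1/(K-1)\le\operatorname{Re}v\le1$ the denominator does not vanish, and

$$|\sin\delta(2-v)|^2-|\sin\delta v|^2=\sin2\delta\cdot\sin\bigl(2\delta(1-\operatorname{Re}v)\bigr)\ge0.$$

Since $\chi'(1)=2\delta\cot\delta$, inequality (17) gives

$$\frac{rhK}s\le\pi(K-1)\tan\frac\pi{2K}<\frac{\pi^2}2.$$

The last step uses $\sin\frac\pi{2K}<\frac\pi{2K}$ and $\cos\frac\pi{2K}>1-\frac1K$.

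For the converse, take Euler's formula and

$$p(z)=\frac{(1+\gamma z/r)^r-1}\gamma,\qquad h=\frac{\gamma t}r,\qquad\gamma\in\{1,2\},\quad0<t<1.$$

At a root $\lambda$ of $p_0$ or $q$ we have $1+h\lambda=1-t+t\omega$, where $|\omega|\le1$ and $\omega\ne1$. So $h$ is stable.

For $|\zeta|=1$, $\zeta\ne1$, put $v=1+(\zeta-1)/t$. Then $|v|>1$ and

$$1+G(\zeta)=1+\frac\gamma{v^r-1}=1-\frac\gamma2+\frac\gamma{2r}\sum_{\omega^r=1}\frac{v+\omega}{v-\omega}.$$

All terms of the sum have positive real part, and for $\omega=1$ the real part is $1-t$. Hence

$$\theta(h)\ge1-\frac\gamma2+\frac{\gamma(1-t)}{2r}.$$

With $\gamma=2$, Theorem 1 permits every $h<2/r$ for small $\alpha$. With $\gamma=1$, it permits $\alpha=2/\bar L$ and every $h<1/r$. Finally, $s$ equal Euler steps form an $s$-stage formula satisfying (5). ∎

For $r=4$ and $\gamma=2$, the coefficients are $(\beta_2,\beta_3,\beta_4)=(\frac34,\frac14,\frac1{32})$. They satisfy the hypotheses of [11] for small $\alpha$. So the first bound is sharp within that class.

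**Remark 2.** The second bound does not depend on how time is measured. For $J(u)=\varepsilon u^2/2$ on $\mathbf E^1$, the scheme has a mode that is multiplied at each step by $1-\alpha h\varepsilon+O(\varepsilon^2)$. As $\varepsilon\to0$, reducing this mode by the factor $e$ takes at least

$$(1+o(1))\,\frac{2r}{\pi^2}\,\frac{\bar L}\varepsilon$$

projections. On the other hand, (4) gives

$$\|T(u)-u_*\|^2\le\|u-u_*\|^2-(1-\alpha L_0/2)\|F(u)\|^2.$$

By Lemma 1, the classical iteration therefore converges on $\mathcal P(\bar L)$ for all $\alpha<2/\bar L$. Its constant can be made arbitrarily close to $1/2$, which is smaller than $2r/\pi^2$ for $r\ge3$.

**Corollary.** Let (2) be integrated by an explicit linear multistep formula with coprime characteristic polynomials $\rho,\sigma$, where $\deg\sigma<\deg\rho$, $\rho(1)=0$ and $\rho'(1)=\sigma(1)$. If it converges on $\mathcal P(\bar L)$ from all starting values, then (15) holds with $s=1$. No values of $h$ are excluded.

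**Proof.** It suffices to verify (16) for $H(z)=1/q(\rho(z)/(h\sigma(z)))$. The first line is immediate. Convergence for $J=0$, $U_0=\{0\}$ excludes poles in $|z|\ge1$.

Suppose that $(1-c)\operatorname{Re}H(z)>1$ for some $c\in\{0,K\}$ and a root of unity $z$ of order $M$. Then $z\ne1$ and $\operatorname{Re}(1/H(z))<1$. In $\mathbb C=\mathbf E^2$ take

$$J(u)=\frac c{2\alpha}|u|^2,\qquad X_\nu=z^\nu,\qquad Y_\nu=X_\nu/H(z).$$

We have $\langle d_\nu,Y_\nu\rangle>0$ and $\langle X_\nu,Y_\nu-X_\nu\rangle<0$. So (11) holds with

$$\varphi_{\mu\nu}(u)=\gamma+t\langle X_\nu,u-X_\nu\rangle\qquad(\nu\ne\mu),$$

if first $\gamma$ and then $t$ are taken large. Lemma 2 gives a problem of $\mathcal P(\bar L)$ with the nonconstant periodic trajectory $u_k=z^k$, whose $l$-th derivative component is $(\rho(z)/(h\sigma(z)))^lz^k$. This is a contradiction. Continuity and the maximum principle now give (16). ∎

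## 5. ONE PROBLEM FOR ALL STEPS

The problems constructed in Section 3 depend on $h$. For formulas with a nonpositive weight, this dependence can be removed.

**Theorem 4.** Suppose that some $b_j\le0$, and put $m=(r+2)s$, $n=m+2$. Let $U_0=\mathbf E^n$ and $J(u)=\langle e,u\rangle$, $\|e\|=1$. Then there are convex $C^\infty$ functions $g_1,\dots,g_m$ such that

1) $U$ is the unit ball, and the problem belongs to $\mathcal P(8)$;

2) for every $\alpha\in(0,1]$ and every stable regular $h$, the scheme has an asymptotically stable periodic trajectory with $\|u_k\|>2$ for all $k$.

Under (3), statement 2) covers all sufficiently small $h$.

**Proof.** First fix a stable regular $h$. Lemmas 4 and 3, with $c=0$ and $M=m$, give $X_\nu,Y_\nu,\varphi_{\mu\nu}$. Here $d_\mu=X_\mu-Y_\mu\ne0$ and $\varphi_{\mu\nu}(X_\nu)\ge\|d_\mu\|^2>0$.

Let $S_\mu$ be a small closed neighbourhood of $d_\mu$ on the sphere of radius $\|d_\mu\|$. Put

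$$f_\mu(u)=\max\Bigl\{0,\ \max_{d\in S_\mu}\langle d,u-Y_\mu\rangle,\ \max_{\nu\ne\mu}\varphi_{\mu\nu}(u),\ C(\|u\|-C)\Bigr\}.$$

This function is convex, Lipschitz and nonnegative. If $S_\mu$ is small and $C$ is large, the strict inequalities (11) show that it equals

- $0$ near the origin;
- $\|d_\mu\|\,\|u-Y_\mu\|$ near $X_\mu$;
- $\varphi_{\mu\nu}$ near $X_\nu$, for $\nu\ne\mu$;
- $C(\|u\|-C)$ for large $\|u\|$.

Choose small closed balls $O_\nu$ about $X_\nu$, lying inside these neighbourhoods and containing neither $0$ nor $Y_\nu$.

Take the constraints $f_\mu$ and the objective $0$. For $u\in O_\nu$, the $\nu$-th linearized constraint is $\langle u-Y_\nu,z-Y_\nu\rangle\le0$, and the others hold strictly at $z=Y_\nu$. Hence $T\equiv Y_\nu$ on $O_\nu$.

Near the initial state of the periodic trajectory $X$, the map formed by $N=r+2$ steps is therefore affine. Its eigenvalues are $R(h\lambda)^N$ with $q(\lambda)=0$. In a suitable norm it is a strict contraction of a small closed ball into its interior, with all stage values interior to the corresponding $O_\nu$.

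This property survives small perturbations. Replace the $f_\mu$ by functions close to them in $C^2(\bigcup O_\nu)$, and replace $\alpha J'=0$ by a small constant vector. On $O_\nu$, the map $T$ is still the projection on the $\nu$-th linearized half-space, of a point strictly outside it. By the formula for this projection, $T$ is $C^1$-close to the constant $Y_\nu$.

So there is $\delta(h)>0$ with the following property. If both perturbations and the change of step are smaller than $\delta(h)$, then an asymptotically stable periodic trajectory exists with stage values in the balls $O_\nu$.

Now choose a sequence $h_i$ such that the intervals $|h-h_i|<\delta_i:=\delta(h_i)$ cover all stable regular steps. Denote the corresponding balls by $O_\nu^i$. Mollify the corresponding functions to obtain $f_\mu^i$, with $C^2$ error less than $\delta_i/2$ on these balls.

The functions $f^i_\mu$ are smooth, convex, nonnegative and zero near the origin. Their gradients and Hessians are bounded, and their Hessians tend to zero at infinity. Choose $\varepsilon_i>0$ with $\varepsilon_i\|(f_\mu^i)''\|\le2^{-i}$ everywhere, and put

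$$g_\mu(u)=\sqrt{1+\|u\|^2}-\sqrt2+\sum_{i\ge1}\varepsilon_i\Lambda_i^2f_\mu^i(u/\Lambda_i).\tag{18}$$

The numbers $\Lambda_i>1/\delta_i$ are chosen successively, so large that:

- the $i$-th term of the sum vanishes for $\|u\|\le i+1$ and near all the balls $\Lambda_jO_\nu^j$ with $j<i$;
- the balls $\Lambda_iO_\nu^i$ lie in $\|u\|>2$;
- if $\tilde g_\mu$ is the part of (18) preceding the $i$-th term, then $x\mapsto\tilde g_\mu(\Lambda_ix)/(\varepsilon_i\Lambda_i^2)$ has $C^2$ norm less than $\delta_i/2$ on $\bigcup_\nu O_\nu^i$.

The last requirement can be met because $\tilde g_\mu$ has a bounded gradient and its Hessian tends to zero at infinity.

The sum (18) is locally finite. So $g_\mu$ is smooth and convex, and $\|g_\mu''\|\le2$. The sum is nonnegative and vanishes for $\|u\|\le2$. Hence $U$ is the unit ball, $0$ is a Slater point, and $\sum\lambda_\mu^*=\sqrt2$. Thus $L_0=2(1+2\sqrt2)<8$, which proves 1).

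Finally, let $|h-h_i|<\delta_i$. Substitute $u=\Lambda_ix$ and divide the constraints by $\varepsilon_i\Lambda_i^2$. The scheme keeps its form. Its constraints on the balls $O^i_\nu$ are within $\delta_i$ of the unperturbed ones, and $\alpha J'$ becomes $\alpha e/\Lambda_i$, of norm less than $\delta_i$. The choice of $\delta_i$ gives 2). ∎

For $r=4$, coefficients as in [11] and small $\alpha$, the trajectories of (2) converge on this problem. By Theorem 1, so does the classical fourth order formula for all small $h$.

**Remark 3.** The failure is caused by linearizing the constraints. Assume (3), fix $\alpha>0$, and use the exact projection on the ball, $F(u)=u-P_U(u-\alpha e)$. Then every formula considered here converges for all small $h$.

Indeed, $F$ is now globally Lipschitz and satisfies (4) with $L_0=0$. Also $\|F(u)\|\ge c_0\|u-u_*\|$ for some $c_0>0$, because $T$ is bounded, $u_*=-e$ is its only fixed point, and $\|T'(u_*)\|=1/(1+\alpha)$.

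Put $z=(u-u_*,u',\dots,u^{(r-1)})$. The proof of (9), with integrals in place of sums, $\Sigma=0$ and $\theta_0$ in place of $\theta(h)$, gives

$$\sup_{t\ge0}\|z(t)\|^2+\int_0^\infty\|z(t)\|^2dt\le C\|z(0)\|^2.$$

Applying this from intermediate times gives $t\|z(t)\|^2\le C^2\|z(0)\|^2$. So $\|z(t)\|\le\|z(0)\|/4$ after a fixed time $t_0$. On $[0,t_0+1]$ the integration error is $O(h)\|z(0)\|$. For small $h$, the scheme therefore at least halves $\|z\|$ every $\lceil t_0/h\rceil$ steps.

## 6. CONCLUSION

Among the Runge–Kutta formulas satisfying (5), the convergence theorem of [11] with constant parameters carries over to small steps exactly when all weights are positive. For these formulas at regular steps, and for explicit linear multistep formulas, the best gradient step per projection lies between $2/(r\bar L)$ and $\pi^2/(2r\bar L)$. Raising the order of the equation therefore increases the cost, and the fourth order method is slower on ill-conditioned problems than the classical iteration.

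The bounds count all projections, whether or not some are computed in parallel. They do not cover implicit or partitioned formulas, variable steps, or time-dependent parameters. The exact constant in the second bound of (15) and the boundary case $\theta(h)=0$ remain open.
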